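# Exact Rates for Ensembles of Oblique Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the accuracy of a tree ensemble depends on its number of trees, when splits are arbitrary hyperplanes and leaves are constant. For Hölder smoothness $s\in(1,2]$ in dimension $d\ge5$, we find the exact approximation exponent of a sum of $K$ trees for every $K$. To our knowledge only the single-tree exponent was known. Each added tree reduces the gap to the optimal exponent by a factor of about $(d-1)/(s-1)$. The upper bound aligns each tree with the gradient left unexplained by its predecessors. The lower bound treats an ensemble as a locally decodable code, and it permits arbitrary convex partitions and unbounded leaf values. We deduce the rate of leaf-penalized least squares, for which $(1+o(1))\log\log n/\log\frac{d-1}{s-1}$ trees are necessary and sufficient to be minimax up to logarithms. In dimensions two to four we give two-sided bounds, which match for part of the smoothness range.

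## 1 Problem and approach

Boosted trees, random forests and Bayesian additive trees all predict with a sum of step functions. One step function is too rough to take full advantage of a second derivative, while a sum of many can. We ask how many are needed, and what rate is possible with fewer.

An *oblique tree* partitions $\Omega=[0,1]^d$ by recursive hyperplane splits and assigns a constant to each leaf. Its leaves are convex. Let $\mathcal E(K,N)$ be the set of sums $F=F_1+\dots+F_K$ in which each $F_k$ is constant on the cells of a partition of $\Omega$ into at most $N$ convex sets. Our constructions use actual trees, and our lower bounds hold for all of $\mathcal E(K,N)$. For the Hölder ball $\mathcal H^s$ with $1<s\le2$, we study
$$e_K(N):=\sup_{f\in\mathcal H^s}\ \inf_{F\in\mathcal E(K,N)}\|f-F\|_{L^2(\Omega)} .$$
The benchmark is the order $N^{-s/d}$ of piecewise linear approximation, which corresponds to the minimax risk $n^{-2s/(2s+d)}$.

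We prove that for $d\ge5$ and every fixed $K$, up to logarithmic factors,
$$e_K(N)\asymp N^{-1/\kappa_K},\qquad \kappa_K=\frac ds+\frac{s-1}{s\,(1+\Lambda+\dots+\Lambda^{K-1})},\qquad \Lambda=\frac{d-1}{s-1}.\tag{1}$$
The associated squared risk is $n^{-2/(2+\kappa_K)}$. For $s=2$, one, two and three trees therefore give
$$n^{-\frac4{d+5}},\qquad n^{-\frac{4}{d+4+1/d}},\qquad n^{-\frac{4}{d+4+1/(d^2-d+1)}} .$$

The upper bound assigns one scale to each tree. The first tree cuts large cubes into very thin slabs orthogonal to $\nabla f$. The remaining gradient is small, so the second tree can use thicker slabs and spend its leaves on smaller cubes. This continues for $K$ rounds.

The main difficulty is the converse. Leaves may be tilted in any way that suits $f$, and huge values in different trees may cancel. We avoid analyzing these cancellations. We show that an ensemble with too few leaves must skip some scale. At that scale, a small random sample of its leaves predicts the slope of $f$ in far more places than there are sampled leaves. A random $f$ admits no such compression.

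Section 3 gives the construction, Section 4 the analysis, and Section 5 the remaining gaps. The paper contributes:

1. An ensemble of $K$ oblique trees attaining the exponent (1) in every dimension $d\ge2$ (Theorem 1).
2. A lower bound for arbitrary sums of $K$ convex partitions. It matches (1) when $d\ge5$, and in every dimension $d\ge 2$ it shows that no fixed $K$ reaches the exponent $d/s$ (Theorem 2).
3. The number of trees needed to reach the benchmark, with its leading constant when $d\ge5$ (Corollary 1).
4. Upper and lower risk bounds for least squares with a penalty per leaf, matching up to logarithms when $d\ge5$ (Theorem 3).

## 2 Background and Related Work

Arlot and Genuer (2014) showed that a purely random forest can have bias of smaller order than any of its trees, and asked how many trees this takes. Mourtada et al. (2020) obtained the minimax rate for $s\in(1,2]$, away from the boundary, by averaging on the order of $n^{2(s-1)/(2s+d)}$ Mondrian trees. O'Reilly and Tran (2024) extended this to oblique random tessellations. These partitions ignore the labels, and each tree is fitted separately. Data-dependent oblique trees are analyzed over ridge function libraries by Cattaneo et al. (2024).

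For jointly fitted sums of trees, the guarantees of Ročková and Saha (2019) are restricted to $s\le1$. Higher smoothness has been reached by softening the splits (Linero and Yang, 2018) or, for univariate densities, by aggregating at least $n$ trees (Randrianarisoa, 2022). McCartan and Huang (2026) show that about $n^{1/3}$ random trees suffice for the kernel space associated with Bayesian additive trees.

The closest results come from approximation theory. Davydov (2012) proved that a single convex partition has saturation order $N^{-2/(d+1)}$, attained by slicing cubes orthogonally to the gradient. This is (1) for $K=1$ and $s=2$. The same geometry, thin along the gradient and wide across it, yields the rate $n^{-4/(d+5)}$ for the kernel smoother of Kokot et al. (2026). Our construction iterates this slicing. Davydov and Rabarison (2014) studied sums over several convex partitions. They improved the order for linear pieces and recovered $N^{-2/(d+1)}$ with $d$ fixed piecewise constant terms. Summing anisotropic grids is also the basis of the combination technique of Griebel et al. (1992). We know of no earlier lower bound for $K\ge2$ arbitrary convex partitions beyond parameter counting.

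Our lower bound borrows two ideas. Katz and Trevisan (2000) bounded the length of locally decodable codes by decoding from a random subset of the codeword, a method known as cell sampling in data structures (Panigrahy et al., 2010). Comparing an adaptive schedule with a fixed geometric one is an argument from batched bandits (Perchet et al., 2016; Gao et al., 2019).

## 3 The Steered Ensemble Algorithm

Write $r=s-1$. For $\lambda\ge1$ and $0\le i\le K$, set
$$\delta_K(\lambda)=\frac{r}{s\sum_{l=0}^{K-1}\lambda^l},\qquad y_i=\frac{\delta_K(\lambda)}{r}\sum_{l=0}^{K-i-1}\lambda^l .$$
Given a resolution $\eta\in(0,1]$, define *side lengths* and *thicknesses*
$$h_i=\eta^{1/s-y_i},\qquad w_i=\eta\,h_i^{-r}=\eta^{1/s+ry_i}.\tag{2}$$
A slope of size $h_i^r$ changes a function by $\eta$ over a distance $w_i$. Let $\mathcal Q_i$ be the dyadic grid on $\Omega$ whose cubes have side $\bar h_i\in(h_i/2,h_i]$.

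> **Algorithm 1: Steered ensemble**
>
> **Input:** target $f$, number of trees $K$, resolution $\eta$.
>
> 1. Form the scales (2) with $\lambda=\Lambda$, and set $T_0=0$.
> 2. For $k=1,\dots,K$:
>    - On each cube of $\mathcal Q_k$, let $T_k$ be the first-order Taylor polynomial of $f$ at its center.
>    - Set $F_k=\eta\lfloor (T_k-T_{k-1})/\eta\rfloor$.
>
> **Output:** $F=F_1+\dots+F_K$.

The grids are nested, so $T_k-T_{k-1}$ is affine on each cube of $\mathcal Q_k$. Hence $F_k$ is an oblique tree: axis-parallel splits produce the cubes, and parallel oblique splits slice each cube. Later trees correct the Taylor approximations of earlier ones. They leave the rounding errors alone, since these are already of size $\eta$.

## 4 Theoretical analysis

Section 4.2 bounds the error of Algorithm 1, Section 4.3 develops the converse, and Section 4.4 draws the statistical consequences. All proofs are in Appendix A.

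### 4.1 Assumptions and Notation

Throughout, $d\ge2$ and $1<s\le2$. The class $\mathcal H^s$ consists of the $C^1$ functions on $\Omega$ with $|f|\le1$, $\|\nabla f\|\le1$ and $\|\nabla f(x)-\nabla f(y)\|\le\|x-y\|^r$. The Lebesgue measure of a set $A$ is $|A|$. Constants $c,C>0$ depend only on $d$ and $s$ unless stated otherwise, and may change between lines.

The exponent in (1) is $\kappa_K=d/s+\delta_K(\Lambda)$. The lower bound involves
$$\Lambda_*=\max\Big\{\Lambda,\ \sqrt{(3d-1)/r}\Big\},\qquad \kappa_K^*=d/s+\delta_K(\Lambda_*).$$
We have $1\le\kappa_K^*\le\kappa_K\le d$, and the two exponents agree whenever
$$(d-1)^2\ge(3d-1)(s-1).\tag{S}$$
Condition (S) holds for all $s\le2$ if $d\ge5$. For $d=4,3,2$ it holds for $s\le20/11$, $3/2$, $6/5$ respectively.

### 4.2 Bias Control via Steering

The following properties of the scales drive both bounds.

**Lemma 1 (Scales).** *Let $R_i=\eta^{-d/s-\delta_K(\lambda)}h_i^d$.*

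- *(a) $\eta=w_0\le\dots\le w_K=\eta^{1/s}=h_K\le\dots\le h_0=1$.*
- *(b) If $\lambda=\Lambda$, then $h_i/w_{i-1}=R_i$ for $1\le i\le K$.*
- *(c) If $\lambda=\Lambda_*$, then $h_i/w_{k-1}\ge R_i^{\,2(i-k)+1}$ for $1\le k\le i\le K$.*

Here $R_i$ is the budget of leaves per cube of side $h_i$. Part (b) says that each tree of Algorithm 1 spends exactly its budget.

**Theorem 1 (Upper Bound).** *For $f\in\mathcal H^s$, each tree of Algorithm 1 has at most $C\eta^{-\kappa_K}$ leaves, and $\|f-F\|_\infty\le(d+K)\eta$. In particular, for all $K,N\ge1$,*
$$e_K(N)\le CK\,N^{-1/\kappa_K}.$$

### 4.3 Ensembles as Locally Decodable Codes

If each tree were constant along one fixed direction, a mixed finite difference would annihilate the ensemble. Arbitrarily small tilts defeat this argument.

**Example 1 (Cancellation).** In $\mathbb R^3$, the function $G_1=x_3/\alpha$ is constant in the direction $(1,0,0)$. The function $G_2=x_1x_2-x_3/\alpha$ is constant along lines of direction $(0,1,\alpha x_1)$. As $\alpha\to0$ these directions approach the first two axes. Yet $G_1+G_2=x_1x_2$ has mixed derivative one.

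We use a counting argument instead. Fix $K\ge1$ and $N\ge2$, and set
$$L=\lceil C_0\,(K+1)!\,\log N\rceil,\qquad \eta=(L^{d+14}N)^{-1/\kappa_K^*},\qquad \varepsilon=\eta L^{-11},\tag{3}$$
where $C_0=C_0(d,s)$ is large. In this subsection the scales (2) are formed with this $\eta$ and with $\lambda=\Lambda_*$. Let $b_i$ be the number of cubes in $\mathcal Q_i$, and put $\tau_i=w_i/(8L^2)$.

A *box* is an open rectangular box of any orientation. Its *thickness* $w(B)$ is its shortest side, and $u(B)$ is a fixed unit vector along a longest side. The *core* of a box or cube is its concentric copy scaled by $1-1/L$. We first replace the leaves by boxes with short descriptions.

**Lemma 2 (Box Catalogue).** *There is a family $\mathcal B$ of at most $(NL)^C$ boxes in $\Omega$, each of volume at least $1/(L^{d+2}N)$, with the following property. For every partition of $\Omega$ into at most $N$ convex cells, there are disjoint members of $\mathcal B$, each inside a cell, whose cores cover all but $C/L$ of $\Omega$.*

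Given $F\in\mathcal E(K,N)$, fix such boxes for each tree, and write $B_k(x)$ for the box of tree $k$ containing $x$. There are $K+1$ scales and only $K$ trees, so some scale is skipped. At that scale we take a short step along the thickest of the thin boxes. That tree and all thicker ones then cancel from the increment of $F$.

**Lemma 3 (Skipped Scale).** *Let $f\in\mathcal H^s$ and $F\in\mathcal E(K,N)$ satisfy $|\{|F-f|\le\varepsilon\}|\ge1/2$. After relabeling the trees, there are $i\in\{0,\dots,K\}$, $t\in\{\tau_i,2\tau_i,\dots,L\tau_i\}$ and a set $A'$ with $|A'|\ge L^{-2}$ such that the following holds. Put $x'=x+t\,u(B_i(x))$, or $x'=x+te_1$ if $i=0$. The map $x\mapsto x'$ is injective and measure preserving on $A'$, and for $x\in A'$:*

- *(a) $x$ and $x'$ lie in the core of the same cube of $\mathcal Q_i$;*
- *(b) for $k\le i$, the boxes $B_k(x)$ and $B_k(x')$ exist and have thickness at most $w_{k-1}$;*
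- *(c) $\big|f(x')-f(x)-\sum_{k<i}\big(F_k(x')-F_k(x)\big)\big|\le2\varepsilon$.*

For $i\ge1$, a slope of $f$ can thus be read from $2i-1$ boxes. One supplies the direction, and the others supply values. Many different tuples of boxes reveal a slope in the same cube, as in a locally decodable code. We now formalize what can be read from a subset of the boxes.

A *sketch* consists of a level $i$, a step $t\in\{\tau_i,\dots,L\tau_i\}$, and a family of disjoint boxes from $\mathcal B$ for each of the *slots*
$$(k,0),\ 1\le k\le i,\qquad\text{and}\qquad (k,1),\ 1\le k<i.$$
Each stored box carries a real value. The *size* of the sketch is the total number of stored boxes.

For $x$ in a box $B$ of slot $(i,0)$, put $x'=x+tu(B)$. If $i=0$, there are no slots and $x'=x+te_1$. The *domain* $D$ is the set of $x\in\Omega$ such that $x$ lies in a box of every slot $(k,0)$ and $x'$ lies in a box of every slot $(k,1)$. On $D$ the sketch predicts the increment
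$$\Delta(x)=\sum_{k<i}\big(a_{k,1}(x')-a_{k,0}(x)\big),$$
where $a_{k,j}(z)$ is the value of the box in slot $(k,j)$ containing $z$.

Call $x\in D$ *correct* if $x$ and $x'$ lie in the core of the same cube of $\mathcal Q_i$ and $|f(x')-f(x)-\Delta(x)|\le2\varepsilon$. The sketch *explains* $Q\in\mathcal Q_i$ if $|D\cap Q|>0$ and at least a fraction $1/(16L^2)$ of $D\cap Q$ is correct. It *compresses* $f$ if it has size at most $b_i/L^5$ and explains at least $b_i/(8L^2)$ cubes.

**Lemma 4 (Leaf Sampling).** *Under the hypothesis of Lemma 3, some sketch compresses $f$.*

Each additional slot makes a sampled tuple less likely to be complete. Lemma 1(c) says that the thinner trees provide enough distinct tuples to make up for this. It is the only reason that $\Lambda_*$ appears in place of $\Lambda$.

**Lemma 5 (Incompressibility).** *There is an $f\in\mathcal H^s$ that no sketch compresses.*

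The two lemmas together give the converse.

**Theorem 2 (Lower Bound).** *For all $K\ge1$ and $N\ge2$ there is an $f\in\mathcal H^s$ such that every $F\in\mathcal E(K,N)$ satisfies*
$$|F-f|>N^{-1/\kappa_K^*}L^{-(d+25)}$$
*on more than half of $\Omega$. Under (S), it follows that*
$$\frac{N^{-1/\kappa_K}}{\big(C\,(K+1)!\,\log N\big)^{d+25}}\ \le\ e_K(N)\ \le\ CK\,N^{-1/\kappa_K}.$$

The upper bound is uniform and the lower bound holds in measure, so the exponent is the same in every $L^p$ norm.

### 4.4 Bias-Variance trade-off and the number of trees

Both bounds are explicit in $K$, so we may let $K$ grow.

**Corollary 1 (Number of Trees).** *Let $\alpha\in(0,1)$, and let $N$ be large in terms of $d,s,\alpha$.*

- *(a) If $\Lambda>1$ and $K=\lceil\log\log N/\log\Lambda\rceil$, then $e_K(N)\le CN^{-s/d}\log\log N$.*
- *(b) If $K\le(1-\alpha)\log\log N/\log\Lambda_*$, then $e_K(N)\ge N^{-s/d}\exp\big(c(\log N)^\alpha\big)$.*

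So the number of trees needed to reach $N^{-s/d}$ up to logarithms has order $\log\log N$, except possibly when $d=s=2$. Under (S) the leading constant is $1/\log\Lambda$.

Now let $(X_j,Y_j)_{j\le n}$ be i.i.d. with $X_j\sim P$ on $\Omega$, $\mathbb E[Y\mid X]=f(X)$, and $|Y|\le M$ for some $M\ge2$. A single tree with unlimited leaves can imitate any estimator, so a statistical comparison must charge for leaves. We use a fixed charge per leaf, as in the objective of Chen and Guestrin (2016).

Let $\mathcal F_{n,K}$ be the set of sums of $K$ oblique trees whose split coefficients and leaf values are multiples of $2^{-\lceil\log_2n\rceil}$ in $[-n,n]$. Write $\#F$ for the total number of leaves and $\bar F$ for $F$ clipped to $[-M,M]$. The estimator $\hat f$ is the clipped version of
$$\hat F\in\operatorname*{argmin}_{F\in\mathcal F_{n,K}}\ \frac1n\sum_{j=1}^n\big(Y_j-\bar F(X_j)\big)^2+\gamma\,\frac{\#F\,\log n}{n}.$$
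Here $\gamma=\gamma(d,M)$ is a large constant. The estimator does not use $s$.

**Theorem 3 (Learning Rate).** *Let $n\ge C$ and $K\ge1$, where constants may now also depend on $M$ and $\gamma$. For every $f\in\mathcal H^s$, with probability at least $1-1/n$,*
$$\|\hat f-f\|^2_{L^2(P)}\le CK^2(\log n)\,n^{-\frac2{2+\kappa_K}}.$$
*Suppose also that (S) holds and that $P$ has a density bounded below by $p_0>0$. Then there is an $f\in\mathcal H^s$, depending on $n$ and $K$, for which with probability at least $1-1/n$,*
$$\|\hat f-f\|^2_{L^2(P)}\ge p_0\,\big(C\,(K+1)!\,\log n\big)^{-C}\,n^{-\frac2{2+\kappa_K}}.$$
*In this case $\lceil\log\log n/\log\Lambda\rceil$ trees give the minimax rate up to logarithms. For any fixed $\alpha>0$, using at most $(1-\alpha)\log\log n/\log\Lambda$ trees does not.*

## 5 Discussion and Future Work

For $d\ge5$ and $1<s\le2$, these results give the exponent of an oblique ensemble of every size. Each additional tree improves the rate by a power of $n$, no fixed number is minimax, and the improvements decay geometrically. Choosing directions freely at every node and allowing cancellation between trees gains nothing in the exponent over Algorithm 1.

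Our bounds do not match when $K\ge2$ and (S) fails, which can happen only for $d\le4$. For $s=2$, the base of the geometric decay lies between $3$ and $\sqrt{11}$ when $d=4$, and between $2$ and $\sqrt8$ when $d=3$. For $d=s=2$ the upper bound has $\kappa_K=1+1/(2K)$, while the excess in the lower bound decays geometrically. We conjecture that (1) holds in these cases as well.

We have not treated $s>2$ or optimized the logarithmic factors. Theorem 3 concerns an exact minimizer of the penalized objective. Whether greedy boosting finds ensembles of the same quality remains open.

## Appendix A: Proofs

### A.1 Bias Control via Steering

**Proof of Lemma 1.** Write $\delta=\delta_K(\lambda)$. The $y_i$ decrease from $y_0=1/s$ to $y_K=0$, which gives (a). They satisfy $y_{i-1}=\lambda y_i+\delta/r$. Hence, for $1\le j\le i$,
$$R_i=\eta^{-(dy_i+\delta)},\qquad \frac{h_i}{w_{i-j}}=\eta^{-(y_i+ry_{i-j})},\qquad y_i+ry_{i-j}=(1+r\lambda^j)\,y_i+\delta\sum_{l=0}^{j-1}\lambda^l .$$
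Taking $j=1$ and $r\lambda=d-1$ gives (b).

For (c), put $j=i-k+1$. It suffices to show
$$\sum_{l=0}^{j-1}\lambda^l\ge2j-1\qquad\text{and}\qquad r\lambda^j\ge(2j-1)d-1 .$$
The first inequality holds because $\lambda=\Lambda_*\ge\sqrt5>2$. The second holds for $j=1,2$ by the definition of $\Lambda_*$. For $j\ge2$, increasing $j$ by one at least doubles its left side and at most doubles its right side. ∎

**Proof of Theorem 1.** The sum $\sum_k(T_k-T_{k-1})$ equals $T_K$, and $|f-T_K|\le(\sqrt d\,h_K)^s\le d\eta$. Each of the $K$ roundings adds at most $\eta$.

On a cube of $\mathcal Q_k$, the gradient of $T_k-T_{k-1}$ has norm at most $\sqrt d\,h_{k-1}^r$. For $k=1$ this follows from $\|\nabla f\|\le1=h_0$. For $k\ge2$, the two Taylor centers lie in one cube of $\mathcal Q_{k-1}$. The oscillation of $(T_k-T_{k-1})/\eta$ on the cube is therefore at most $d\,h_k/w_{k-1}$.

By Lemma 1, $h_k/w_{k-1}=R_k\ge1$. So each cube is cut into at most $(d+2)R_k$ slabs, and the tree has at most
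$$2^dh_k^{-d}(d+2)R_k=2^d(d+2)\,\eta^{-\kappa_K}$$
leaves. For $N\ge2^d(d+2)$, choose $\eta$ to make this equal to $N$. For smaller $N$, take $F=0$. ∎

### A.2 Ensembles as Locally Decodable Codes

In the proofs of Lemmas 2 to 5, the constants $c,C$ do not depend on $C_0$. We choose $C_0$ last, so that
$$L\ge8(K+1)!\qquad\text{and}\qquad L\ge CK\log(NL)$$
for each of the finitely many constants $C$ that occur. This is possible because $K^2\le(K+1)!$. Write $\theta=1/L$.

**Proof of Lemma 2.** Discard the cells of volume less than $\theta/N$. Their total volume is at most $\theta$. Let $V$ be the closure of a remaining cell. John's theorem (John, 1948) gives an ellipsoid $E$ with $E\subset V\subset dE$, where we place the origin at the center of $E$. Rescale along the principal axes so that $E$ is the unit ball.

Tile space with cubes of diameter $\theta/2$ parallel to these axes, and keep those that meet $(1-\theta)V$. By convexity $(1-\theta)V+\theta E\subset V$, so the kept cubes lie in the interior of the cell. They cover at least a fraction $(1-\theta)^d$ of it, and each has at least a fraction $c\theta^d$ of its volume.

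In the original coordinates these cubes are rectangular boxes of volume at least $c\theta^{d+1}/N$. Their sides are at most $\sqrt d$, so every side is at least $c\theta^{d+1}/N$.

Shrink each box by the factor $1-\theta$. Then round its center, side lengths and orthonormal frame to fixed nets of mesh $c'\theta^{d+2}/N$. For a small constant $c'$, the result lies inside the original box, and its core has at least a fraction $1-C\theta$ of the original volume. In particular its volume is at least $\theta^{d+2}/N$. Let $\mathcal B$ consist of all boxes in $\Omega$ of at least this volume whose parameters lie in the nets. There are at most $(NL)^C$ of them. ∎

**Proof of Lemma 3.**

*Choice of the level.* Let $G$ be the set of $x$ such that $|F(x)-f(x)|\le\varepsilon$, $x$ lies in the core of a box of every tree, and $x$ lies in the core of a cube of every grid $\mathcal Q_0,\dots,\mathcal Q_K$. Then $|G|\ge1/2-CK\theta\ge1/4$.

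For $x\in G$, sort the thicknesses $w(B_k(x))$ as $w^{(1)}\le\dots\le w^{(K)}$. Let $i(x)$ be the largest $i\in\{0,\dots,K\}$ such that $w^{(k)}\le w_{k-1}$ for all $k\le i$. By maximality, $w^{(k)}>w_{i(x)}$ for all $k>i(x)$.

There are $(K+1)!$ choices of the index and the sorting permutation. One choice occurs on a set $A\subset G$ with $|A|\ge1/(4(K+1)!)\ge2/L$. After relabeling, every $x\in A$ satisfies
$$w(B_k(x))\le w_{k-1}\quad(k\le i),\qquad w(B_k(x))>w_i\quad(k>i).\tag{4}$$

*Short steps.* For $x\in A$, let $u_x=u(B_i(x))$, or $u_x=e_1$ if $i=0$. We claim that for $0\le t\le L\tau_i=\theta w_i/8$, the point $x+tu_x$ remains in the cube of $\mathcal Q_i$ containing $x$, and in $B_k(x)$ for every tree $k\ge i$.

For the cube, this holds because $x$ is in its core and $w_i\le h_i<2\bar h_i$. For $k>i$, it holds by (4), since $x$ is in the core of $B_k(x)$. For $k=i\ge1$, let $\ell$ be the longest side of $B_i(x)$. Lemma 2, (3) and Lemma 1(c) with $k=i$ give
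$$\ell^{d-1}\ge\frac{|B_i(x)|}{w_{i-1}}\ge\frac{\eta^{\kappa_K^*}}{w_{i-1}}\ge h_i^{d-1}.$$
So $\ell\ge h_i\ge w_i$, and a step of at most $\theta w_i/8$ from the core along this side stays in the box.

*Choice of the step.* For $0\le j\le L$, let $S_jx=x+j\tau_iu_x$. When $i\ge1$, this map translates the part of $A$ in each box of tree $i$ within that box. When $i=0$, it translates $A$ within $\Omega$. In both cases $S_j$ is injective and measure preserving on $A$.

The sets $S_jA\subset\Omega$ have total measure at least $2$. Bonferroni's inequality gives $\sum_{j<j'}|S_jA\cap S_{j'}A|\ge1$, so $|S_jA\cap S_{j'}A|\ge L^{-2}$ for some $j<j'$. Put $t=(j'-j)\tau_i$.

Suppose $S_{j'}x=S_jz$ with $x,z\in A$. The boxes of tree $i$ are disjoint, so $u_x=u_z$ and $z=x+tu_x$. Hence
$$A'=\{x\in A:\ x+tu_x\in A\}$$
has measure at least $L^{-2}$.

For $x\in A'$, both $x$ and $x'$ belong to $A$ and lie in the same cube. This gives (a), and (4) gives (b). Finally, $F_k(x')=F_k(x)$ for $k\ge i$, and $|F-f|\le\varepsilon$ at both points. This gives (c). ∎

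**Proof of Lemma 4.** Take $i,t,A'$ from Lemma 3. If $i=0$, then $\mathcal Q_0=\{\Omega\}$, the empty sketch has $D=\Omega$, and every point of $A'$ is correct. So the empty sketch compresses $f$.

Assume $i\ge1$. Let $q=2i-1$ be the number of slots, and let
$$p=\min\{1,\ L^4/R_i\}.$$
For every slot $(k,j)$, store each box of tree $k$ with probability $p$, independently across boxes and slots. Give a stored box the value of $F_k$ on it. By Lemma 3, every point of $D\cap A'$ is correct.

*First moments.* A point $x$ determines at most one box for each slot, and it belongs to $D$ only if all $q$ are stored. For $x\in A'$ all of these boxes exist. So for $Q\in\mathcal Q_i$ and $Z_Q=|D\cap A'\cap Q|$,
$$\mathbb E|D\cap Q|\le p^q|Q|,\qquad \mathbb EZ_Q=p^q|A'\cap Q|.$$

*Second moment.* If $p=1$, then $Z_Q$ is deterministic. Otherwise, take $x,y\in A'\cap Q$. If their boxes coincide in exactly $m$ slots, then $\Pr(x,y\in D)=p^{2q-m}$. Pairs with $m=0$ contribute nothing to the variance. If $k$ is the smallest tree index at which a coincidence occurs, then $m\le2(i-k)+1$.

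A box $B$ lies in a slab of width $w(B)$, so $|B\cap Q|\le Cw(B)\bar h_i^{d-1}$. Fix $x$. A coincidence in slot $(k,0)$ requires $y\in B_k(x)\cap Q$. A coincidence in slot $(k,1)$ requires $y'\in B_k(x')\cap Q$. By Lemma 3(b), and because $y\mapsto y'$ is injective and preserves measure, each condition holds on a set of $y$ of measure at most $Cw_{k-1}\bar h_i^{d-1}$.

Lemma 1(c) gives
$$p^{-(2(i-k)+1)}\le L^{-4}R_i^{2(i-k)+1}\le L^{-4}h_i/w_{k-1}.$$
Therefore
$$\operatorname{Var}Z_Q\le p^{2q}|A'\cap Q|\sum_{k=1}^iCw_{k-1}\bar h_i^{d-1}\,p^{-(2(i-k)+1)}\le\frac{CK}{L^4}\,p^{2q}\,|A'\cap Q|\,|Q|.$$

*Explained cubes.* Call $Q$ *rich* if $|A'\cap Q|\ge|Q|/(2L^2)$. Since $|A'|\ge L^{-2}$, at least a fraction $1/(2L^2)$ of the cubes are rich. For a rich cube, the inequalities of Chebyshev and Markov give
$$\Pr\Big(Z_Q<\frac{p^q|Q|}{4L^2}\Big)\le\frac{CK}{L^2}\le\frac14,\qquad \Pr\big(|D\cap Q|>4p^q|Q|\big)\le\frac14 .$$
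So a rich cube is explained with probability at least $1/2$. The fraction of explained cubes lies in $[0,1]$ and has mean at least $1/(4L^2)$. It is therefore at least $1/(8L^2)$ with probability at least $1/(8L^2)$.

*Size.* Each tree has at most $L^{d+2}N$ boxes, and $R_i=L^{d+14}Nh_i^d$ by (3). The expected size is thus at most
$$2Kp\,L^{d+2}N\le2KL^{-8}h_i^{-d}\le2KL^{-8}b_i .$$
The size exceeds $b_i/L^5$ with probability at most $2KL^{-3}<1/(8L^2)$. Hence some realization compresses $f$. ∎

**Proof of Lemma 5.**

*A random target.* Let $\psi$ be a smooth function with values in $[0,1]$, supported inside $(-\frac12,\frac12)^d$ and equal to one on the core of this cube. Choose it with first and second derivatives bounded by $CL^2$. For every level $i$ and every $Q\in\mathcal Q_i$ with center $x_Q$, draw $\xi_{i,Q}$ independently and uniformly from $[-1,1]^d$. Set
$$f=L^{-3}\sum_{i=0}^Kf_i,\qquad f_i(x)=\sum_{Q\in\mathcal Q_i}\bar h_i^{\,r}\,\langle\xi_{i,Q},\,x-x_Q\rangle\,\psi\Big(\frac{x-x_Q}{\bar h_i}\Big).$$
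Then $|f_i|\le C$, $\|\nabla f_i\|\le CL^2\bar h_i^r$ and $\|\nabla^2f_i\|\le CL^2\bar h_i^{r-1}$. Use the gradient bound at distances above $\bar h_i$ and the Hessian bound at smaller distances. This shows that $\nabla f_i$ is $r$-Hölder with constant $CL^2$. Since $C(K+1)\le L$, every realization of $f$ lies in $\mathcal H^s$.

*Counting sketches.* Fix a level $i$, and let $\sigma=\lfloor b_i/L^5\rfloor$. There are $L$ choices of $t$, and at most $(2K|\mathcal B|+1)^\sigma$ choices of at most $\sigma$ stored boxes with their slots. These choices determine $D$ and the map $x\mapsto x'$.

The stored values are arbitrary reals, so we round the prediction. Let $\hat\Delta(x)$ be the largest element of $\varepsilon\mathbb Z\cap[-3,3]$ that is at most $\Delta(x)$, or the smallest element if there is none. As $x$ varies, $\Delta(x)$ ranges over at most $|\mathcal B|^{2K}$ linear forms in the stored values. Thus the function $\hat\Delta$ is determined by which of $H\le7|\mathcal B|^{2K}/\varepsilon$ affine functions of at most $\sigma$ variables are nonnegative. By the standard bound for hyperplane arrangements, the number of such patterns is at most $\sum_{j\le\sigma}\binom Hj\le(H+1)^\sigma$.

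Both $|\mathcal B|$ and $1/\varepsilon$ are at most $(NL)^C$. So the sketches of level $i$ and size at most $\sigma$ produce at most
$$L\exp\big(CK\sigma\log(NL)\big)\le L\exp(b_i/L^4)\tag{5}$$
distinct triples $(D,\ x\mapsto x',\ \hat\Delta)$. This list of triples does not depend on $f$.

Since $|f|\le1$, a correct point has $|\Delta(x)|\le2+2\varepsilon$, and hence
$$|f(x')-f(x)-\hat\Delta(x)|\le3\varepsilon.\tag{6}$$
Say that a triple *matches* $Q$ if it explains $Q$ when (6) replaces the inequality in the definition of correctness. A sketch that explains $Q$ produces a triple that matches $Q$.

*One triple.* Fix a triple, and condition on the coefficients at all levels other than $i$. If $x$ and $x'=x+tu$ lie in the core of $Q$, then
$$f(x')-f(x)=L^{-3}\bar h_i^{\,r}\,t\,\langle\xi_{i,Q},u\rangle+\text{a fixed number}.$$
For a unit vector $u$, the density of $\langle\xi_{i,Q},u\rangle$ is at most $\sqrt d/2$. Also $t\ge w_i/(8L^2)$ and $h_i^rw_i=\eta$. So (6) has probability at most $CL^5\varepsilon/\eta=CL^{-6}$.

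Integrate over $x\in D\cap Q$ and apply Markov's inequality. The triple matches $Q$ with probability at most $CL^{-4}$. These events are conditionally independent across cubes, because each depends only on its own $\xi_{i,Q}$. With $m=\lceil b_i/(8L^2)\rceil$, the probability of at least $m$ matches is at most
$$\binom{b_i}{m}(CL^{-4})^m\le\Big(\frac{eb_i}{m}\,CL^{-4}\Big)^m\le(CL^{-2})^m .$$

*Union bound.* We have $m\ge1$ and $b_i/L^4\le m$. By (5), some sketch of level $i$ compresses $f$ with probability at most $L(eCL^{-2})^m\le C/L$. Summing over the $K+1$ levels gives a probability less than one. ∎

**Proof of Theorem 2.** Take $f$ from Lemma 5. By Lemma 4, every $F\in\mathcal E(K,N)$ has $|F-f|>\varepsilon$ on more than half of $\Omega$. Since $\kappa_K^*\ge1$, (3) gives $\varepsilon\ge N^{-1/\kappa_K^*}L^{-(d+25)}$. It follows that $e_K(N)\ge\varepsilon/\sqrt2$. Under (S) we have $\kappa_K^*=\kappa_K$, and Theorem 1 supplies the other inequality. ∎

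### A.3 Bias-Variance trade-off

**Proof of Corollary 1.** For $0\le\delta\le1$,
$$\frac sd-\delta\ \le\ \frac1{d/s+\delta}\ \le\ \frac sd-c\delta .$$
In (a), $\delta_K(\Lambda)\le\Lambda^{1-K}\le\Lambda/\log N$. Hence $N^{-1/\kappa_K}\le e^\Lambda N^{-s/d}$, and Theorem 1 applies.

In (b), $\Lambda_*>2$ gives $\delta_K(\Lambda_*)\ge(r/s)\Lambda_*^{-K}\ge c(\log N)^{\alpha-1}$. Hence $N^{-1/\kappa_K^*}\ge N^{-s/d}\exp(c(\log N)^\alpha)$. The loss in Theorem 2 is absorbed, because $\log L=O(K\log(K+1)+\log\log N)=o((\log N)^\alpha)$. ∎

**Proof of Theorem 3.**

*Oracle inequality.* We follow the complexity regularization argument of Barron (1991), keeping track of the selected size. Norms are in $L^2(P)$, and $\mathbb E_n$ is the sample mean.

For $F\in\mathcal F_{n,K}$, let $W_F=(Y-\bar F(X))^2-(Y-f(X))^2$. Then $\mathbb EW_F=\|\bar F-f\|^2$, $|W_F|\le4M^2$ and $\mathbb EW_F^2\le16M^2\,\mathbb EW_F$. An ensemble with $m$ leaves has fewer than $2m$ nodes, each described by at most $d+1$ grid numbers. So there are at most $n^{Cm}$ such ensembles.

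Bernstein's inequality and a union bound give a constant $C_1=C_1(d,M)$ such that, with probability at least $1-1/n$,
$$|\mathbb E_nW_F-\mathbb EW_F|\le\tfrac12\mathbb EW_F+C_1\frac{\#F\log n}{n}\qquad\text{for all }F\in\mathcal F_{n,K}.$$
Take $\gamma\ge2C_1$. On this event, the definition of $\hat F$ yields, for every $F\in\mathcal F_{n,K}$,
$$\|\hat f-f\|^2+\gamma\frac{\#\hat F\log n}{n}\le3\|\bar F-f\|^2+3\gamma\frac{\#F\log n}{n}.\tag{7}$$

*Upper bound.* Run Algorithm 1 with $\eta$ a power of two within a factor of two of $n^{-1/(2+\kappa_K)}$. Before forming the $F_k$, round the coefficients of every affine piece of every $T_k$ to the parameter grid. Values and gradients change by at most $C/n$. Since $1/n\le\eta\le h_{k-1}^r$, the bounds of Theorem 1 persist up to constants.

For $n\ge C$, all splits and leaf values now lie on the grid. So $F\in\mathcal F_{n,K}$, $\|F-f\|_\infty\le CK\eta$ and $\#F\le CK\eta^{-\kappa_K}$. Clipping does not increase the error. The right side of (7) is then at most $CK^2(\log n)\,n^{-2/(2+\kappa_K)}$, which proves the first claim.

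*Lower bound.* The same estimate and (7) show that, for every $f\in\mathcal H^s$, with probability at least $1-1/n$,
$$\#\hat F\le N_n:=\big\lceil CK^2n^{\kappa_K/(2+\kappa_K)}\big\rceil .$$
Take $f$ from Theorem 2 with $N=N_n$. Under (S), on this event $|\hat F-f|>N_n^{-1/\kappa_K}L^{-(d+25)}$ on more than half of $\Omega$. Clipping preserves this inequality, because the threshold is less than one, $|f|\le1$ and $M\ge2$. Thus
$$\|\hat f-f\|^2\ge\frac{p_0}{2}\,N_n^{-2/\kappa_K}L^{-2(d+25)},$$
and substituting $N_n$ and $L$ proves the second claim.

*Number of trees.* The difference $\frac{2s}{2s+d}-\frac2{2+\kappa_K}$ lies between $c\,\delta_K(\Lambda)$ and $\delta_K(\Lambda)$. Under (S) we have $\Lambda=\Lambda_*$. The estimates on $\delta_K$ and $\log L$ from the proof of Corollary 1, with $n$ in place of $N$, give the last two assertions. ∎
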